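# THE EXACT COST OF SKETCHING HEAVY HITTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent result shows that, for $\varepsilon\ge d^{-1/2+c}$, an $\ell_2$ heavy-hitters sketch with optimal dimension and failure probability $1/d$ can be applied to a stored vector in $O_c(d)$ time. We determine the arithmetic cost of this task, including its leading constant. In the same range and with the same dimension, $2d+o(d)$ additions suffice, and decoding takes $\varepsilon^{-2}\operatorname{polylog}d$ time. Once $\varepsilon^{-2}=\omega(\log d)$, no linear circuit does better, even with arbitrary real coefficients and an arbitrary decoder. With $3d+o(d)$ additions, we reach every failure probability $\delta$ satisfying $\log(d/\delta)\le(\varepsilon^2d)^{o(1)}$. The third addition per coordinate is necessary when also $\log(1/\delta)=\omega(\log^2d)$. Finally, some restriction on $\varepsilon$ is unavoidable for sketches built from additions and subtractions: when the optimal dimension is a small constant fraction of $d$, they need $\Omega(d\log\log\log d)$ operations.

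## 1 INTRODUCTION

A linear sketch replaces a vector $x\in\mathbb R^d$ by a short vector $Sx$ from which properties of $x$ can be recovered. Because sketches add, servers that hold parts of $x$ can sketch locally and leave the decoding to a coordinator. The number of rows of $S$ determines the communication, and the cost of multiplying by $S$ determines the work of each server.

The classical sketches for the large coordinates of $x$ were designed for streams. CountSketch (Charikar et al., 2002) and ExpanderSketch (Larsen et al., 2016) find all $i$ with $|x_i|\ge\varepsilon\|x\|_2$ from $O(\varepsilon^{-2}\log d)$ measurements. They succeed with high probability by adding each coordinate to $\Theta(\log d)$ counters.

A server that stores its whole vector can be faster. The main theorem of Anonymous (2027, Theorem 3.7) keeps this dimension, fails with probability $1/d$, and takes $O_c(d)$ time when $\varepsilon\ge d^{-1/2+c}$. Its construction begins with $\Theta(1/c)$ CountSketches, each costing about $d$ additions, and decodes in $\varepsilon^{-O(1/c)}\operatorname{polylog}d$ time.

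Merely summing the coordinates takes $d-1$ additions. How much more does a heavy-hitters sketch need, and what is the price of a smaller failure probability? Is linear cost possible for every $\varepsilon$?

We show that the cost is two additions per coordinate at inverse-polynomial failure probability, and three over a wide range of much smaller failure probabilities. Near the point where compression becomes impossible, no constant number of additions per coordinate suffices.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

Logarithms are base two, and asymptotic statements are for $d\to\infty$. We take $k=\varepsilon^{-2}$ to be an integer and write
$$R=\lceil\log(d/\delta)\rceil,\qquad \tau=\|x_{-k}\|_2/\sqrt k,$$
where $x_{-k}$ is $x$ with its $k$ entries of largest magnitude set to zero.

**Heavy hitters.** A *$(k,\delta)$-heavy-hitters sketch* is a random matrix $S\in\mathbb R^{m\times d}$ together with a decoder that shares its randomness. For each fixed $x\ne0$, with probability at least $1-\delta$, the decoder maps $Sx$ to a list of $O(k)$ indices containing every $i$ with $|x_i|\ge\|x\|_2/\sqrt k$.

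A *strong* sketch instead returns an $O(k)$-sparse $\widehat x$ with $\|\widehat x-x\|_\infty\le\tau/2$. The support of $\widehat x$ is then a valid list. Our upper bounds give strong sketches, and our lower bounds hold even for lists.

**Cost.** A *linear circuit* starts from $x_1,\dots,x_d$. Each gate computes $\lambda y+\mu z$, where $y,z$ are earlier values and $\lambda,\mu$ are real constants. The circuit is *additive* if all constants lie in $\{0,\pm1\}$, and we then call its gates *additions*. A sketch *uses $L$ gates* if every matrix in its support has a circuit with at most $L$ gates.

Running times include indexing and hashing, with unit-cost arithmetic and random access to the shared randomness. On integer inputs of $O(\log d)$ bits, our circuits need only $O(\log d)$-bit words.

**Random layouts.** Given $U,V$ with $UV\ge d$, pad $x$ with zeros, write it as a $U\times V$ array, and rotate each row by an independent uniform offset. We call the columns *blocks* and write indices as $i=(u,v)$. If the coordinates carry weights, then the weight of a block is a sum of $U$ independent terms, and its mean is $1/V$ of the total. The layout uses no gates.

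We use the Chernoff bound in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $t\ge6\,\mathrm EX$, then $\Pr[X\ge t]\le2^{-t}$.

### 2.1 Additional Related Work

Jowhari et al. (2011) give the space lower bound matching CountSketch. Larsen et al. (2015) bound the update time of non-adaptive streaming algorithms from below, and Alman & Yu (2020) speed up updates by batching. Our identification step follows ExpanderSketch and uses its clustering theorem. The link between girth and sparse recovery from incidence matrices appears in Zhao et al. (2018).

One of our constructions computes selected Walsh–Hadamard coefficients. Ailon & Liberty (2009) compute $T$ coefficients of a length-$U$ vector in $O(U\log T)$ operations. The full transform takes $\Theta(U\sqrt{\log U})$ gates, by a lower bound of OpenAI and an upper bound of Alman that also works with batches of inputs; see Ye (2026) for an account. We use the interpolation idea from the non-rigidity proof of Alman & Williams (2017), and a shrinking recursion in the spirit of Spielman (1996).

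The transposition argument behind our bound of $2d$ goes back to Chashkin (see Jukna & Sergeev, 2013). Lemma B.1(ii) is a real version of Sergeev's girth argument for parity-check matrices, whose bounds were recently used by Jørgensen (2026) and Gong & Yu (2026). Those results concern fixed matrices, and we must transfer them to randomized sketches with arbitrary decoders. For this we add Gaussian noise, as in Price & Woodruff (2011).

Our superlinear bound uses the eigenvalue count of Lück (1994). It is related to the compressible kernel vectors that Guruswami et al. (2022) find in sparse random matrices. Fandina et al. (2022) prove circuit lower bounds for suitably scaled Johnson–Lindenstrauss matrices. We assume neither a scaling nor norm preservation.

## 3 OUR RESULTS

We describe the ideas and state the results here. The proofs are in the appendices.

### 3.1 Heavy Hitters with Few Additions

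**Two additions.** We place the coordinates of each block on the edges of a small graph with large girth and many more edges than vertices. Each coordinate is added to its two endpoints. This reduces the dimension to $o(d)$, so a second sketch of linear cost is negligible. Each block holds only a bounded number of large coordinates. These form a forest, and can be recovered stably from the vertex sums.

**Theorem 3.1.** *Fix $a>0$ and $c\in(0,1)$. For $k\le d^{1-c}$, there is a strong $(k,d^{-a})$-heavy-hitters sketch with $O_{a,c}(k\log d)$ rows that uses $2d+o(d)$ additions. It can be applied in $O(d)$ time and decoded in $O_{a,c}(k\log^Cd)$ time, where $C$ is an absolute constant.*

This covers the whole range of Anonymous (2027, Theorem 3.7). The leading cost no longer depends on $c$, decoding is nearly linear in $k$, and the error depends only on the tail of $x$.

**Three additions.** A graph with many more edges than vertices has short cycles, so smaller failure probabilities need another construction. We design $O(R)$ hash tables that depend on each block only through $\operatorname{poly}(R)$ Walsh coefficients. Up to a sparse correction, these are combinations of low-order marginals of the block, viewed as a multidimensional array.

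Summing the array along one axis costs one addition per entry and preserves most of these marginals. We use different axes for different blocks and treat the lost marginals as erasures. A graph code across the blocks repairs them with two more additions per entry.

**Theorem 3.2.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ such that the following holds whenever $d\ge4$ and $d\ge kR^{C_\eta}$. There is a strong $(k,\delta)$-heavy-hitters sketch with $O(kR)$ rows that uses at most $(3+\eta)d$ additions. It can be applied in $O(d)$ time and decoded in $kR^{O(1)}$ time. The constants in $O(\cdot)$ are absolute.*

For $\delta=1/d$, this allows $\varepsilon$ as small as $\operatorname{polylog}(d)/\sqrt d$. For $k\le d^{1-c}$, it allows $\delta=\exp(-d^{\Omega(1)})$.

### 3.2 Lower Bounds

**The constants are optimal.** A smaller circuit has many sparse vectors in its kernel. A random input contains an approximate copy of one of them with noticeable probability, and the decoder cannot distinguish that copy from noise.

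**Theorem 3.3.** *Consider a $(k,\delta)$-heavy-hitters sketch with $m$ rows, where $512\le k\le m=o(d)$. Suppose that it uses $L$ gates with arbitrary real coefficients.*

*(a) If $\delta=o(k^2/(md))$, then $L\ge2d-o(d)$.*

*(b) If $k=\omega(\log d)$, $k=o(d/\log d)$ and $\log(1/\delta)=\omega(\log^2d)$, then $L\ge3d-o(d)$.*

**Corollary 3.4.** *Let $k=\omega(\log d)$. The least number of gates used by a $(k,\delta)$-heavy-hitters sketch with $O(kR)$ rows, for a sufficiently large implied constant, is*

- *$(2+o(1))d$, if $k\le d^{1-c}$ and $\delta=d^{-a}$ for constants $c>0$ and $a\ge1$;*
- *$(3+o(1))d$, if $\log(1/\delta)=\omega(\log^2d)$ and $R\le(d/k)^{o(1)}$.*

*Proof.* In the first case $k^2/(md)=\omega(1/d)$, so Theorems 3.1 and 3.3(a) apply. In the second case $kR=o(d)$. Apply Theorem 3.3(b), and Theorem 3.2 with $\eta$ tending to zero slowly. □

**Linear cost does not extend to every $\varepsilon$.** For an additive circuit of linear size, we show that the orthogonal projection onto the kernel is close to a sparse matrix. When the compression ratio is constant, this is enough to hide heavy coordinates.

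**Theorem 3.5.** *Fix $\theta>0$ and let $k=\lceil\theta d/\log d\rceil$. Every $(k,1/d)$-heavy-hitters sketch with at most $d/10$ rows that is applied by additive circuits uses $\Omega_\theta(d\log\log\log d)$ additions.*

For small $\theta$, a sketch with $O(k\log d)$ rows has at most $d/10$ rows. Thus no composition of CountSketches, ExpanderSketches and Hadamard transforms, evaluated by additions and subtractions, has that dimension and linear cost for all $\varepsilon$.

**Scope.** When $\log(1/\delta)$ lies between $\omega(\log d)$ and $O(\log^2d)$, we leave a gap between two and three. Theorem 3.5 does not cover arbitrary coefficients. Our constructions are asymptotic, and their shared randomness occupies up to $O(d)$ words.

## A HEAVY HITTERS WITH FEW ADDITIONS

We prove Theorem 3.2 first, because it supplies the second stage of Theorem 3.1.

### A.1 Marginals and Walsh Coefficients

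Let $K\ge16$ be a power of two and let $D\ge1$ be an integer. Set
$$N=16KD,\qquad U=K^N,\qquad b=2^NK^{N/2}.$$

**Lemma A.1.** *There is a multigraph with $n=2^N$ vertices and $Kn$ edges, with edge colors $c(e)\in[N/2]$, in which the edges of any $D$ colors form a forest.*

*Proof.* Draw $2Kn$ edges, choosing all endpoints and colors independently and uniformly. Fix a set of $D$ colors. An edge receives one of them with probability $1/(8K)$. The expected number of cycles of length $\ell\ge1$ in these colors, counting loops and parallel pairs, is at most
$$n^\ell(2Kn)^\ell\left(\frac{2}{n^2}\cdot\frac1{8K}\right)^\ell=2^{-\ell}.$$
There are at most $n$ color sets. So with probability at least $1/2$ there are at most $2n$ such cycles in total. Delete an edge from each, and then delete further edges until $Kn$ remain. □

For an array $x$ and a set $J$ of its axes, the *marginal* $x^J$ is obtained by summing over all other axes. We call it a *$D$-marginal* if $|J|=D$.

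**Lemma A.2.** *All $D$-marginals of $b$ arrays in $\mathbb R^{[K]^N}$ can be computed with $(3+8/K)bU$ additions.*

*Proof.* We recurse to depth $N/2$. A call receives arrays of a common shape and splits them into bundles of $Kn$. Index the arrays $x_e$ of a bundle by the edges of the graph in Lemma A.1, and compute
$$y_w=\sum_{e\ni w}x_e\quad\text{for each vertex }w,\qquad x'_e=\text{the sum of }x_e\text{ along axis }c(e).$$
This takes at most three additions per input entry. Make one recursive call on all the arrays $y_w$ from all bundles, and another on all the arrays $x'_e$, with their remaining axes renumbered. Each child receives a $1/K$ fraction of the entries.

At every depth below $N/2$, the number of arrays in a call is a multiple of $Kn$, and more than $N/2$ axes remain. The step is therefore well defined. At depth $N/2$, compute each marginal directly.

Now fix $J$ with $|J|=D$. If $c(e)\notin J$, then $x_e^J$ is a $D$-marginal of $x'_e$ and is known. The other edges form a forest. If $w$ is a leaf of this forest and $e$ is its edge, then
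$$x_e^J=y_w^J-\sum_{f\ni w,\ f\ne e}x_f^J,$$
and the right side is known. Removing leaves one at a time recovers every $x_e^J$. Each vertex is used at most once, so this costs at most $2K^D$ additions per array for each $J$.

The forward steps cost at most $3bU/(1-2/K)\le(3+7/K)bU$. The direct computations cost at most $2^N(2/K)^{N/2}bU\le2^{-N/2}bU$. At most $2^{N/2}b$ arrays occur at depths below $N/2$, so leaf removal costs at most $2^{3N/2+1}K^Db\le2^{-N/2}bU$. Finally, $2^{1-N/2}\le1/K$. □

Identify $[K]^N$ with $\mathbb F_2^{\log U}$. A *character* is a function $\chi(u)=(-1)^{\langle\xi,u\rangle}$.

**Lemma A.3.** *There is a constant $C_K$ such that, if $D\ge C_K\log(2T)$, the inner products of $b$ arrays with any $T$ fixed characters can be computed with $(3+9/K)bU$ additions.*

*Proof.* Write a character as $(-1)^{W(u)}$, where $W(u)=\sum_{j=1}^N\beta_j(u_j)$ and each $\beta_j$ takes values in $\{0,1\}$. Choose consecutive integers $a,\dots,a+D$ that include every integer within $D/2$ of the mean of $W$. By Hoeffding's inequality, $W(u)$ lies outside this window for at most $2e^{-D/(32K)}U$ points $u$.

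By the binomial theorem, the polynomial
$$\phi(t)=(-1)^a\sum_{j=0}^D(-2)^j\binom{t-a}{j}$$
equals $(-1)^t$ on the window. Its values at $0,\dots,N$ are integers of $O(N)$ bits. Newton's formula therefore gives $\phi(t)=\sum_{j\le D}c_j\binom tj$ with integers $c_j$ of $O(N)$ bits. Hence
$$\sum_u\phi(W(u))x(u)=\sum_{|I|\le D}c_{|I|}\sum_u x(u)\prod_{j\in I}\beta_j(u_j).$$
Each inner sum is a sum of entries of a $D$-marginal $x^J$ with $J\supseteq I$. To obtain the desired inner product, add $((-1)^{W(u)}-\phi(W(u)))x(u)$ for each exceptional $u$.

Multiplying by an $O(N)$-bit integer takes $O(N)$ additions. After Lemma A.2, the extra cost per array is thus
$$O(TN)\big(2^NK^D+e^{-D/(32K)}U\big).$$
Since $2^NK^D\le2^{-2N}U$, this is at most $U/K$ when $C_K$ is large. □

### A.2 Three Additions per Coordinate

We use the following theorem. Here $\operatorname{vol}$ denotes the sum of degrees. A vertex set $W$ is an *$\epsilon$-spectral cluster* if at most $\epsilon\operatorname{vol}(W)$ edges leave it, and every $A\subseteq W$ satisfies
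$$|E(A,W\setminus A)|\ge(r(1-r)-\epsilon)\operatorname{vol}(W),\qquad r=\operatorname{vol}(A)/\operatorname{vol}(W).$$

**Fact A.4** (Larsen et al., 2016, Theorem 1). *Given a graph and $\epsilon\le1/2000000$, one can find disjoint vertex sets in polynomial time such that every $\epsilon$-spectral cluster $W$ has a set $X$ among them with $\operatorname{vol}(W\setminus X)\le3\epsilon\operatorname{vol}(W)$ and $\operatorname{vol}(X\setminus W)\le2250000\epsilon\operatorname{vol}(W)$.*

The next lemma is the linking step of ExpanderSketch in the form we need. Let $\alpha>0$ be a small absolute constant. For a constant $\Delta$ and every large even $M$, there is a $\Delta$-regular graph $F$ on $[M]$ whose nontrivial eigenvalues have magnitude at most $\alpha\Delta$ (Friedman, 2008).

Let $\Sigma=\mathbb F_{2^q}$ with $2^q\ge M$. Let $\operatorname{Enc}$ be a Reed–Solomon encoder over $\Sigma$ of length $M$ and dimension $M/2$. Given functions $\nu_1,\dots,\nu_M$ from messages to $\Sigma$, define
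$$\pi_j(i)=\big(\operatorname{Enc}(i)_j,\ (\nu_{j'}(i))_{j'\sim j}\big)\in\Sigma^{1+\Delta},$$
where $j'\sim j$ denotes adjacency in $F$.

**Lemma A.5.** *From any maps $z_1,\dots,z_M:\Sigma\to\Sigma^{1+\Delta}$, one can compute in time $|\Sigma|^{O(1)}$ a list containing every $i$ such that $z_j(\nu_j(i))=\pi_j(i)$ for at least $(1-\alpha)M$ values of $j$.*

*Proof.* Form a graph on $[M]\times\Sigma$. For $j\sim j'$, join $(j,y)$ to $(j',y')$ if the $j'$-component of $z_j(y)$ is $y'$ and the $j$-component of $z_{j'}(y')$ is $y$. All degrees are at most $\Delta$.

Fix $i$ as in the statement, and let $W=\{(j,\nu_j(i)):j\in[M]\}$. This set induces a copy of $F$ with at most $\alpha\Delta M$ edges missing. An edge can leave $W$ only at a layer $j$ where the stated equality fails, so at most $\alpha\Delta M$ edges leave.

A subset $A\subseteq W$ of size $aM$ has volume between $(a-2\alpha)\Delta M$ and $a\Delta M$. By the expander mixing lemma, it sends at least $(a(1-a)-2\alpha)\Delta M$ edges to $W\setminus A$. Thus $W$ is an $O(\alpha)$-spectral cluster.

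Apply Fact A.4 and discard vertices of degree below $\Delta/2$. At most $4\alpha M$ vertices of $W$ are discarded, so one of the resulting sets differs from $W$ in $O(\alpha M)$ vertices. For each set, form a word by reading the first component of $z_j(y)$ at its vertex $(j,y)$ in layer $j$. Use an arbitrary symbol if that vertex is missing or not unique. For small $\alpha$, one such word is within distance $M/4$ of $\operatorname{Enc}(i)$, and Reed–Solomon decoding returns $i$. □

**Proof of Theorem 3.2.** It suffices to achieve error $3\tau$, since we may then replace $k$ by $36k$. By taking $C_\eta$ large, we may assume that $R$ is large.

*Layout.* Choose a power of two $K\ge16/\eta$, and let $D=\lceil C\log R\rceil$ with $C$ sufficiently large in terms of $K$. Then $U,b=R^{O_\eta(1)}$. Use a random layout in which $V$ is the least multiple of $b$ with $UV\ge d$. For large $C_\eta$, we have $V\ge2k$ and $UV\le(1+1/K)d$.

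Give index $i$ the weight $\min(1,x_i^2/\tau^2)$. If $\tau=0$, give weight one to the nonzero coordinates and zero to the rest. The total weight is at most $2k$. A given block has weight above $2R$ with probability at most $2^{-2R}$.

Assign each block $v$ to an independent uniform *group* $g(v)\in[k]$. If all blocks have weight at most $2R$, a given group has weight above $4R^2$ with probability at most $2^{-2R}$. Condition on all blocks and groups meeting these bounds.

*Tables.* Let $\ell$ be a function assigning labels to indices. A *table for $\ell$* uses three independent choices: a uniform map $h$ from labels to $[20k]$, a uniform character $\chi$, and independent uniform signs $\sigma(v)$. It adds $\chi(u)\sigma(v)x_{(u,v)}$ to entry $h(\ell(u,v))$. It has the following property.

(∗) Fix a set $A$ of indices and a label $\lambda$. If the indices in $A$ with label $\lambda$ have total weight at most $0.1$, then with probability at least $0.8$ the contribution of $A$ to entry $h(\lambda)$ has magnitude at most $\tau$.

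To see this, let $w$ be the weight of the indices of $A$ sent to that entry. Then $\mathrm Ew\le0.2$. Given $h$, the failure probability is at most $w$. This is trivial if one of these coordinates exceeds $\tau$ in magnitude. Otherwise it follows from Chebyshev's inequality, because the signs of distinct indices are uncorrelated.

*Names.* Let $q=\lceil5\log R\rceil$. A *name function* is $\nu(u,v)=Hu+f(v)\in\mathbb F_2^q$, where $H$ is a uniform linear map and $f$ is a uniform function. Two distinct indices receive the same name with probability $2^{-q}$.

Say that $\nu$ *isolates* $i$ if the other indices with the same group and name have total weight at most $0.1$. By Markov's inequality, isolation fails with probability at most $40R^2/2^q\le R^{-2}$.

*Estimation.* Keep $O(R)$ independent tables for labels $(g,\nu)$, each with a fresh name function. By (∗), the entry containing $i$, multiplied by the sign of $i$, is within $\tau$ of $x_i$ with probability at least $3/4$. The median of these estimates is within $\tau$ except with probability $2^{-2R}$.

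*Identification.* Take an even $M=\Theta(R/\log R)$ with a large constant, and independent name functions $\nu_1,\dots,\nu_M$. An index has at most $R+2\le qM/2$ bits, so it is a valid message for $\operatorname{Enc}$. For each $j$, keep $O(\log R)$ independent tables for the labels $(g,\nu_j,\pi_j)$.

The *score* of a label is the median magnitude of its entries in these tables. For each group $\gamma$, let $z_j(y)$ be the value $z$ that maximizes the score of $(\gamma,y,z)$. Apply Lemma A.5 to these maps, and collect the candidates from all groups.

Suppose that $|x_i|>2\tau$, and fix all name functions. If $\nu_j$ isolates $i$, then (∗) gives two conclusions for each table, each with probability at least $0.8$:

- the entry for the label of $i$ has magnitude above $\tau$;
- the entry for any given other label with the same group and name has magnitude at most $\tau$.

There are $R^{O(1)}$ such labels. So $z_j(\nu_j(i))=\pi_j(i)$ except with probability $R^{-2}$.

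The isolation events are independent over $j$. Given the names, so are the tables. Hence the probability that at least $\alpha M$ values of $j$ fail is at most
$$2^M(2R^{-2})^{\alpha M}\le2^{-2R}.$$
Outside this event, $i$ is a candidate.

*Output.* The total failure probability is at most $4d\,2^{-2R}\le\delta$. Discard invalid and padded indices, and return the $2k$ candidate estimates of largest magnitude. At most $2k$ coordinates exceed $\tau$ in magnitude, and only these can have estimates above $2\tau$. Every coordinate above $3\tau$ is therefore retained, and the error is at most $3\tau$. There are $O(R)$ tables, giving $O(kR)$ rows and decoding time $kR^{O(1)}$.

*Cost.* The encoder is $\mathbb F_2$-linear. So, in any one table and for fixed $v$, the label depends on $u$ only through $\Lambda u$, where $\Lambda$ is a linear map to $\mathbb F_2^r$ that does not depend on $v$, and $r\le(\Delta+2)q$. The table can be assembled from the sums
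$$2^r\sum_{u:\Lambda u=a}\chi(u)x_{(u,v)}
=\sum_{\xi\in\mathbb F_2^r}(-1)^{\langle\xi,a\rangle}\sum_u\chi(u)(-1)^{\langle\xi,\Lambda u\rangle}x_{(u,v)}.$$
We store each table multiplied by $2^r$ and let the decoder rescale.

All tables together thus need the inner products of each block with the same $T=R^{O(1)}$ characters, followed by $R^{O(1)}$ operations per block. These exponents are absolute. For large $C$, Lemma A.3 applies and the later operations number at most $U/K$ per block. The total number of additions is at most
$$(3+10/K)(1+1/K)d\le(3+\eta)d.$$

One circuit of size $R^{O_\eta(1)}\le d$ is reused for all batches of $b$ blocks. It can be written down within the same time bound. The two fixed graphs are found once, by sampling and testing, in that much expected time. All random tables have total size $O(d)$. The application time is therefore $O(d)$. □

### A.3 Two Additions per Coordinate

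**Proof of Theorem 3.1.** Let $s=\lceil4(a+2)/c\rceil$, $U=\lceil\log\log d\rceil$ and $V=\lceil d/U\rceil$. There is a graph with $U$ edges, $o(U)$ vertices and girth above $2s$ (Erdős, 1959). Exhaustive search finds one in $d^{o(1)}$ time. Let $B$ be its $0/1$ vertex-edge incidence matrix. Every $t$-sparse $f$ satisfies $\|Bf\|_2^2\le2t\|f\|_2^2$.

*The sketch.* Apply a random layout and independent random signs to $x$, obtaining blocks $z_v$. Let $y$ be the concatenation of the vectors $y_v=Bz_v$. Computing $y$ takes at most $2UV$ additions, and its dimension $d'$ satisfies $d/U\le d'=o(d)$.

Sketch $y$ by Theorem 3.2, with $\eta=1$, failure probability $d^{-a}/2$, and parameter $k'=C's^3k$ for a large constant $C'$. The hypothesis of that theorem holds for large $d$. The total cost is $2UV+4d'=2d+o(d)$ additions, and the number of rows is $O_{a,c}(k\log d)$.

*Large coordinates.* Let $H$ consist of the $k+\lceil kd^{c/2}\rceil$ largest coordinates. Every other coordinate has magnitude at most $d^{-c/4}\tau$. The number of elements of $H$ in a block is a sum of independent indicators with mean $|H|/V\le d^{-c/4}$. It exceeds $s$ with probability at most $d^{-cs/4}\le d^{-a-2}$. So, except with probability $d^{-a-1}$, every block has at most $s$ elements of $H$.

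*The tail of $y$.* The top $k$ coordinates of $x$ affect at most $2k$ entries of $y$. The rest of $H$ contributes a vector of squared norm at most $2sk\tau^2$.

For the coordinates outside $H$, the squared norm of the contribution is a sum over blocks. Given the layout, its terms are independent, each is at most $2U^2d^{-c/2}\tau^2$, and their total mean is at most $2k\tau^2$. The sum is at most $12k\tau^2$ except with probability $2^{-d^{c/2}/U^2}$. Thus $\|y_{-2k}\|_2=O(\sqrt{sk}\,\tau)$.

For large $C'$, the inner decoder consequently returns an $O(k')$-sparse $\widehat y$ with
$$\|\widehat y-y\|_\infty\le\tau/(16s).$$
All of these events hold together with probability at least $1-d^{-a}$.

*Decoding.* For each block, choose an $s$-sparse $\widehat z_v$ minimizing $\|B\widehat z_v-\widehat y_v\|_\infty$, taking $\widehat z_v=0$ when $\widehat y_v=0$. Only $O(k')$ blocks need work. Each takes $U^{O(s)}=o(\log d)$ time, by enumerating supports and solving linear programs in $s+1$ variables.

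Let $z_v^H$ be the restriction of $z_v$ to $H$. The other coordinates change each entry of $y_v$ by at most $Ud^{-c/4}\tau\le\tau/(16s)$. So $z_v^H$ attains objective value at most $\tau/(8s)$. It follows that $f=\widehat z_v-z_v^H$ satisfies $\|Bf\|_\infty\le\tau/(4s)$.

The support of $f$ has at most $2s$ edges and is therefore a forest. Removing an edge $e$ from its tree leaves a component with at most $s$ vertices. Sum the entries of $Bf$ over this component, with signs given by its bipartition. Internal edges cancel, leaving $\pm f_e$. Hence $\|f\|_\infty\le\tau/4$ and $\|\widehat z_v-z_v\|_\infty\le\tau/2$. Undoing the signs and the layout gives $\widehat x$. □

## B LOWER BOUNDS

Throughout, $P$ is the orthogonal projection onto the row space of $S$, so $\operatorname{tr}P\le m$.

### B.1 Sparse Kernel Vectors and Hidden Coordinates

**Lemma B.1.** *Suppose that $S\in\mathbb R^{m\times n}$, with $n\le d$, has a circuit with $L$ gates and has no nonzero $t$-sparse kernel vector.*

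*(i) If $t\ge2$, then $L\ge2n-2m$.*

*(ii) If $\beta\in(0,1)$ and $t\ge12\lceil\log_{1+\beta}d\rceil+6$, then $L\ge(3-\beta)n-3m-1$.*

*Proof.* We may assume that every gate leads to an output. Every input does too, since its column is nonzero. Let $f_w\ge1$ count the uses of a value $w$, including uses as an output.

The derivative of the output vector with respect to $w$ is a combination of $f_w$ vectors. Each is a standard basis vector of $\mathbb R^m$ or the derivative at a later gate. Working backwards, we obtain all derivatives, up to scalars, in
$$\sum_w(f_w-1)=(2L+m)-(n+L)$$
binary steps. So there is a sequence of $L+2m-n$ vectors with three properties: it starts with the $m$ basis vectors, each later member is a combination of two earlier ones, and every column of $S$ is a multiple of a member. Different columns use different members, which proves (i).

For (ii), mark these $n$ members. Form a multigraph whose vertices are the unmarked members and one extra vertex $*$. Each marked member after the first $m$ positions gives an edge between its two operands, with marked operands replaced by $*$. There are $L+2m-2n+1$ vertices and between $n-m$ and $d$ edges.

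Suppose that a subgraph has $e$ edges and fewer than $e$ vertices. Some nontrivial combination of its $e$ defining equations eliminates all unmarked members. This leaves a relation among at most $3e$ columns. The relation is nontrivial, because the latest member whose equation is used appears in no other equation that is used. Hence $3e>t$.

Now take a non-isolated vertex. Let $B_r$ be its ball of radius $r$, and let $e_r$ count the edges inside $B_r$. Some $r$ with $1\le r\le\lceil\log_{1+\beta}d\rceil$ satisfies $e_{r+1}\le(1+\beta)e_r$.

If $B_r$ had two edges outside a breadth-first tree, these edges and the paths from their endpoints to the root would form a subgraph with at most $4r+2\le t/3$ edges and fewer vertices. This is impossible, so $e_r\le|B_r|$. Deleting $B_r$ therefore removes at most $(1+\beta)|B_r|$ edges. Repeating the argument gives
$$n-m\le(1+\beta)(L+2m-2n+1),$$
which implies (ii). □

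Call an index $i$ *$(t,\rho,\zeta)$-hidden* for $S$ if there are a set $J\ni i$ with $|J|\le t$ and a vector $z$ supported on $J$ such that:

- $z_i\ge3/4$ and $\|z\|_\infty\le3/2$;
- $\|Pz'\|_2\le\zeta$ for every $z'$ supported on $J$ with $\|z'-z\|_\infty\le\rho$.

**Lemma B.2.** *Let $k\le d$ and $p=k/(10^4d)$. Suppose that $t\le k/256$, $tp\le1/8$, $\rho\le1/8$ and $\zeta\le1/4$. Consider a $(k,\delta)$-heavy-hitters sketch with list size at most $\ell$. If each of its matrices has at least $h\ge16\ell$ indices that are $(t,\rho,\zeta)$-hidden, then*
$$\delta\ge\frac h{8k}\left(\frac{p\rho}2\right)^te^{-\zeta^2/p}.$$

*Proof.* Draw $x=\xi+\sqrt p\,G$, where $G$ is a standard Gaussian vector. The entries of $\xi$ are independent: each is zero with probability $1-p$, and otherwise uniform on $[-2,2]$. Fix a matrix and a deterministic decoder that fail with probability at most $\delta$ on this input. We may assume that the decoder never lists more than $\ell$ indices. Then at least $h/2$ hidden indices are listed with probability at most $1/8$.

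Fix one such $i$, with its $J$ and $z$. Put $x^0=x-\xi_J$, which is independent of $\xi_J$ and equals $x$ except with probability $tp$. Let $\mathcal E$ be the set of vectors $y$ such that
$$i\text{ is not listed on }Sy,\qquad \|y\|_2\le\sqrt k/8,\qquad |y_i|\le1/8.$$
We have $\mathrm E\|x^0\|_2^2\le7pd/3$ and $\mathrm E(x_i^0)^2=p$. Markov's inequality and a union bound give $\Pr[x^0\in\mathcal E]\ge1/2$.

Fix $z'$ as in the definition, and let $w=Pz'$. The likelihood ratio between Gaussians with covariance $pI$ and means differing by $w$ has second moment $e^{\|w\|_2^2/p}$. By Cauchy–Schwarz,
$$\Pr[x^0+w\in\mathcal E]\ge\tfrac14e^{-\zeta^2/p}.$$

On this event, consider the input $x^0+z'$. It has the same sketch as $x^0+w$, so $i$ is not listed. Its $i$th entry is at least $5/8-1/8-1/4=1/4$. Its norm is at most $\sqrt k/8+\|z'\|_2\le\sqrt k/4$. Thus $i$ is a missed heavy hitter.

The vector $\xi_J$ is such a $z'$ with probability at least $(p\rho/2)^t$. Summing over the $h/2$ indices bounds the expected number of missed heavy hitters from below. That expectation is at most $k\delta$, because a nonzero vector has at most $k$ heavy hitters. □

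**Proof of Theorem 3.3.** Fix a small constant $\gamma>0$. Since $k=o(d)$, the value $h=\gamma d$ is at least $16\ell$ for large $d$.

(a) Suppose that $L\le(2-8\gamma)d$, and fix a matrix $S$ of the sketch. At most $\gamma d$ indices have $\|Pe_j\|_2^2>m/(\gamma d)$. Call this set $I_0$. Let $I$ be the set of indices $i$ for which some $2$-sparse kernel vector $z$, supported outside $I_0$, has $z_i=\|z\|_\infty=1$.

The columns outside $I\cup I_0$ admit no nonzero $2$-sparse kernel vector. Lemma B.1(i) gives $L\ge2(d-|I|-\gamma d)-2m$, so $|I|\ge\gamma d$. Every index in $I$ is $(2,\rho,\zeta)$-hidden with
$$\rho=\tfrac18\sqrt{\gamma pd/m},\qquad\zeta=\sqrt p/4.$$
Lemma B.2 gives $\delta=\Omega(\gamma^2k^2/(md))$, a contradiction for large $d$.

(b) Suppose that $L\le(3-8\gamma)d$. Take $t=O(\gamma^{-1}\log d)$ as in Lemma B.1(ii), with $\beta=\gamma$. Let $I$ be the set of indices $i$ for which some $t$-sparse kernel vector has $z_i=\|z\|_\infty=1$. Applying that lemma to the other columns gives $|I|\ge\gamma d$.

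These indices are $(t,\rho,\zeta)$-hidden with $\rho=\sqrt p/(8t)$ and $\zeta=\sqrt p/8$. The assumptions on $k$ ensure that $t\le k/256$ and $tp\le1/8$. Lemma B.2 gives $\delta\ge d^{-O(t)}=\exp(-O(\gamma^{-1}\log^2d))$, again a contradiction. □

### B.2 A Superlinear Bound for Additive Circuits

**Lemma B.3.** *Suppose that $S\in\mathbb Z^{m\times d}$, with $m\le d$, has an additive circuit with $L$ gates. For every $\lambda\ge2$, there is a matrix $Z$ with $2^{O(\lambda^3)}$ nonzeros per column such that*
$$\|Z-(I-P)\|_F^2=O\big((d+L)/\log\lambda\big).$$

*Proof.* Replace each value in the circuit by a chain of copies, one for each use. There are now $n=O(d+L)$ variables, each involved in $O(1)$ equations. Let $A$ be the matrix of the equations that define the non-input variables, together with the equations that set the outputs to zero. Let $T$ be the square matrix formed by the identity rows for the inputs and the defining equations.

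Both matrices have entries in $\{0,\pm1\}$ and $O(1)$ nonzeros in each row and column, so both have norm $O(1)$. The matrix $T$ is unit triangular, and $T^{-1}(x,0)$ lists all values of the circuit on input $x$. Also, $\dim\ker A=\dim\ker S$. Call this dimension $\kappa$.

The product of the nonzero eigenvalues of a positive semidefinite integer matrix is a positive integer. Therefore $A^\top A$ and $T^\top T$ each have at most $r=O(n/\log\lambda)$ eigenvalues in $(0,\lambda^{-1/2}]$.

Let $\Pi$ project onto the input variables, and set
$$M=\Pi+\lambda^{-1}(I-\Pi)+\lambda A^\top A.$$
Let $Q$ be the $d\times d$ input block of $M^{-1}$. Then $0\preceq Q\preceq I$. All but $\kappa+r$ eigenvalues of $M$ are at least $\lambda^{1/2}$. By interlacing,
$$\operatorname{tr}Q\le\kappa+r+d\lambda^{-1/2}.$$

On the other hand, $T^{-1}$ has at most $r$ singular values above $\lambda^{1/4}$. So there is a subspace of $\ker S$, of dimension at least $\kappa-r$, on which $w=T^{-1}(x,0)$ satisfies $\|w\|_2^2\le\lambda^{1/2}\|x\|_2^2$. For a unit vector $x$ in this subspace, $Aw=0$ and $w^\top Mw\le1+\lambda^{-1/2}$. Cauchy–Schwarz gives
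$$1=\langle(x,0),w\rangle^2\le(x^\top Qx)(w^\top Mw).$$
Thus $x^\top Qx\ge1-\lambda^{-1/2}$, and so $\operatorname{tr}(Q(I-P))\ge\kappa-r-d\lambda^{-1/2}$. Combining the two trace bounds,
$$\|Q-(I-P)\|_F^2\le\operatorname{tr}Q-2\operatorname{tr}(Q(I-P))+\kappa\le3(r+d\lambda^{-1/2}).$$

Finally, the spectrum of $M$ lies in $[\lambda^{-1},C\lambda]$ for an absolute constant $C$. Truncate the series
$$M^{-1}=\frac1{C\lambda}\sum_{j\ge0}\Big(I-\frac M{C\lambda}\Big)^j$$
after $\lceil\lambda^3\rceil$ terms. The error in operator norm is at most $\lambda e^{-\lambda/C}=O(1/\lambda)$. Since $M$ has $O(1)$ nonzeros per column, the truncated sum has $2^{O(\lambda^3)}$ nonzeros per column. Take $Z$ to be its input block. □

**Proof of Theorem 3.5.** Suppose that $L=o(d\log\log\log d)$ along an infinite sequence of dimensions. Apply Lemma B.3 to each matrix of the sketch, with $\lambda=(\log\log d)^{1/4}$. The columns of $Z$ have at most $t\le\sqrt{\log d}$ nonzeros, and $\|Z-(I-P)\|_F^2=o(d)$, uniformly over these matrices.

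All but $d/10$ indices satisfy $\|Ze_i-(I-P)e_i\|_2=o(1)$. Since $\operatorname{tr}P\le d/10$, at least $d/2$ indices satisfy $P_{ii}\le1/5$. For an index with both properties, the vector $z=Ze_i$ has
$$z_i\ge3/4,\qquad\|z\|_\infty\le3/2,\qquad\|Pz\|_2=o(1).$$
Hence at least $d/3$ indices are $(t,\rho,\zeta)$-hidden, with $\rho=1/\log d$ and $\zeta=o(1)$.

Here $p=\Theta_\theta(1/\log d)$ and the list size is $o(d)$, so Lemma B.2 applies. It gives
$$\delta\ge\exp\big(-O_\theta(\sqrt{\log d}\,\log\log d)-o(\log d)\big)=d^{-o(1)}.$$
This contradicts $\delta=1/d$. □
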